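# An Almost Linear Time Approximation Scheme for Normalized Cut, Cheeger Constant, and Nearly Balanced Cuts on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

Normalized cut, the Cheeger constant, the expander ratio, and uniform sparsest cut are shown here to be approximable within a factor $1+\epsilon$ in almost linear time on graphs that exclude a fixed minor. For a connected $K_h$-minor-free graph on $n$ nodes, with integer edge and node weights at most $U$, the algorithm is randomized and runs in time $c(h,\epsilon)\,n^{1+o(1)}\log^{O(1)}(nU)$. Within the same time it finds a cut whose node weight is within an $\epsilon$ fraction of the total from a prescribed value, and whose capacity is at most $1+\epsilon$ times the best for that value. This includes bicriteria bisection, for which the known planar scheme takes time $n^{\mathrm{poly}(1/\epsilon)}$. It extends to any fixed number of balance constraints. The constant $c(h,\epsilon)$ is doubly exponential in $1/\epsilon$.

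The algorithm builds on the parametric cut relaxation of Hochbaum (2013), which keeps the variables discrete and drops the balance constraint. We show that the lost constraint can be recovered by guessing the sides of a constant number of *seed regions*. Polylogarithmically many flow computations produce a short list of such systems of regions, one of which suits any given cut.

*Subject classifications:* normalized cut; Cheeger constant; bisection; parametric cut algorithm; excluded minor.

## 1. Introduction

Several central partitioning problems ask for the minimum of a Rayleigh ratio on two-valued variables under one balance constraint. The spectral method keeps the constraint and gives up discreteness. Hochbaum (2013) did the opposite and solved the resulting *discrete Rayleigh ratio* (DRR) problem by a parametric minimum cut with two seed nodes. In her image experiments the best breakpoint of that cut often beat the spectral solution. This raises the question of whether a few minimum cuts can be *guaranteed* to come close to the optimum of the balanced problem.

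For general graphs that is unlikely. A recent preprint reports that every constant-factor approximation of uniform sparsest cut is NP-hard (OpenAI 2026). We give a positive answer for graphs that exclude a fixed minor. These include weighted four-neighbor image grids, meshes on a fixed surface, and either of these with a bounded number of extra nodes joined arbitrarily to the rest.

### 1.1. Notation

Let $G=(V,E)$ be a connected simple graph with $n\ge 2$ nodes, $m$ edges, and no $K_h$ minor, where $h\ge3$. Then $m=O(h^2n)$ and $n\le 2m$. The edge weights $w_e$ lie in $\{1,\dots,U\}$. The node weights $q_v$ are given in $\{0,\dots,U\}$, not all zero, and are then *normalized so that* $q(V)=1$.

We write $\bar S=V\setminus S$, and $C(S)$ for the capacity of the cut $(S,\bar S)$. A *measure* is a nonnegative vector on $V$, and its value on a set is the sum over that set. Symmetric difference is denoted by $\triangle$. Given edge lengths, $\mathrm{dist}$ is the distance in $G$, and $B(Z,r)$ is the set of nodes within distance $r$ of $Z$.

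### 1.2. The Problems and Applications

The half-quantity-normalized cut and the quantity-normalized cut of Hochbaum (2013) are

$$\min_{0<q(S)<1}\frac{C(S)}{\min\{q(S),q(\bar S)\}}\qquad\text{and}\qquad \min_{0<q(S)<1}\frac{C(S)}{q(S)\,q(\bar S)}.\tag{1}$$

With equal node weights these are, up to scaling, the expander ratio and uniform sparsest cut. With weighted degrees they are the Cheeger constant and the normalized cut used for image segmentation by Shi and Malik (2000).

Let $\mathcal L$ be the Laplacian and $Q=\mathrm{diag}(q)$. For a given $b>0$, the *Rayleigh problem* minimizes $\mathbf y^T\mathcal L\mathbf y/\mathbf y^TQ\mathbf y$ subject to $y_v\in\{-b,1\}$ and $\mathbf y^TQ\mathbf 1=0$. With $S=\{v:y_v=1\}$, this means minimizing $C(S)$ subject to $q(S)=b/(1+b)$. The case $b=1$ is bisection, the basic model of load balancing.

Dropping the constraint gives the DRR problem, $\min_{\emptyset\ne S\ne V}(1+b)^2C(S)/(q(S)+b^2q(\bar S))$. By itself this relaxation can be weak. One orientation of any cut has denominator at least $(1+b^2)/2$, so the value is at most four times the minimum cut. On the unweighted square grid that is at most $8$, whereas both optima in (1) are of order $\sqrt n$.

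### 1.3. Previous Work on Ratio and Balanced Cuts

For planar graphs, Park and Phillips (1993) solved the ratio problems exactly in pseudopolynomial time, and Patel (2013) treated bounded genus. Abboud et al. (2020) showed that the exact planar problems need essentially quadratic time under the $(\min,+)$-convolution conjecture. They also gave a near-linear time constant-factor approximation for the first problem in (1) on planar graphs. Fox et al. (2015) gave a bicriteria scheme for planar bisection that runs in time $n^{\mathrm{poly}(1/\epsilon)}$. These algorithms all use a surface embedding.

For minor-free graphs, multicommodity flow gives a ratio depending on $h$ (Klein et al. 1993), namely $O(\log h)$ (Conroy and Filtser 2025). Minor-free metrics also embed, with expected distortion $1+\epsilon$, into graphs of small treewidth (Cohen-Addad et al. 2023), now $O_h(\epsilon^{-1}\log n)$ (Le 2026). The duality between distance and capacity (Räcke 2008, Andersen and Feige 2009) turns such embeddings into approximation schemes for cuts, with an exponent of $n$ that grows with $1/\epsilon$. Our contribution is therefore the almost linear running time, rather than the existence of a polynomial scheme.

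We borrow several ideas:

- Improving a guessed set by flows appears in Andersen and Lang (2008), and enumerating such guesses in Arora et al. (2013).
- Section 5.1 is a standard multiplicative weights argument (Arora et al. 2012), used as in Räcke (2008).
- Lemma 2 is a metric form of a known property of sparse graphs (Nešetřil and Ossona de Mendez 2016). Bourneuf and Pilipczuk (2025) prove related metric statements.
- Lengthening edges until short connections can carry flow is the idea behind length-constrained expander decompositions (Haeupler et al. 2022). Lemma 5 is in the spirit of the trimming step of Saranurak and Wang (2019).

### 1.4. Summary of Main Contributions

For fixed $h$ and $\epsilon$, we give randomized algorithms running in time $n^{1+o(1)}\log^{O(1)}(nU)$ on $K_h$-minor-free graphs for the following tasks:

1. Approximating both problems in (1) within a factor $1+\epsilon$.
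2. Finding a cut of at most $1+\epsilon$ times the optimal capacity for a prescribed balance, with additive balance error $\epsilon$.
3. Doing the same for any fixed number of simultaneous balance constraints.

To our knowledge, the second and third running times are new even for planar graphs. No embedding or graph minor structure theorem is used.

### 1.5. Overview and Organization of Paper

Section 2 derives the first two results from one theorem. Section 3 proves that theorem, and the third result, given suitable seed regions. The seed regions predict on which side of an unknown cut certain nodes lie. With this prediction the graph splits into independent light parts, and then dropping the balance constraint costs almost nothing. Section 4 proves the separation property of minor-free graphs that keeps the number of regions constant. Section 5 constructs the regions, and §6 concludes.

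## 2. The Problems and Their Relationships

**THEOREM 1.** *Let $0<\epsilon\le1/10$. For some $k=h^{O(1)}2^{O(1/\epsilon)}$, a randomized algorithm running in time $2^k\,n^{1+o(1)}\log^{O(1)}(nU)$ produces an implicit list of node sets $T$, together with all values $C(T)$ and $q(T)$. Any listed set can be written out in linear time. For each fixed $S$ with $\emptyset\ne S\ne V$, the following hold with probability at least $1-1/n$:*

*(a) Some listed $T$ has $|q(T)-q(S)|\le\epsilon$ and $C(T)\le(1+\epsilon)C(S)$.*

*(b) If $q(S)>0$, some listed $T$ has $0<q(T)\le q(S)+\epsilon$ and $C(T)/q(T)\le(1+\epsilon)C(S)/q(S)$.*

Part (b) is needed because an optimal ratio cut can have a side of weight far below $\epsilon$.

**COROLLARY 1.** *Both problems in (1) can be approximated within a factor $1+\epsilon$, with the time and probability bounds of Theorem 1.*

PROOF. Take an optimal $S$ with $q(S)\le1/2$, and take $T$ from (b). Then $\min\{q(T),q(\bar T)\}\ge(1-4\epsilon)q(T)$ and $q(\bar T)\ge(1-2\epsilon)q(\bar S)$. So the best listed set is within a factor $1+O(\epsilon)$ for either objective. Rescale $\epsilon$. Q.E.D.

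**COROLLARY 2.** *Suppose the Rayleigh problem for $b$ has an optimal solution $\mathbf y^*$. With the same bounds one can find $\mathbf y\in\{-b,1\}^n$ with $|\mathbf y^TQ\mathbf 1|\le\epsilon(1+b)$ and $\mathbf y^T\mathcal L\mathbf y\le(1+\epsilon)\,\mathbf y^{*T}\mathcal L\mathbf y^*$.*

PROOF. The vector of a set $T$ satisfies $\mathbf y^TQ\mathbf 1=(1+b)q(T)-b$ and $\mathbf y^T\mathcal L\mathbf y=(1+b)^2C(T)$. Return the cheapest listed set of weight within $\epsilon$ of $b/(1+b)$, and apply (a). Q.E.D.

## 3. The Seeded DRR Algorithm

Let $\eta=\Theta(\epsilon)$ be a sufficiently small power of $1/2$, with $\eta\le\epsilon/25000$. Put

$$J=1/\eta,\qquad \Lambda=\lceil\log_2(nU)\rceil+h+J.$$

A quantity is *moderate* if it is at most $(2^J\Lambda)^{O(1)}$. A computation is *fast* if its time is $m^{1+o(1)}$ times a moderate factor. All implied constants are absolute.

The algorithm tries every power of two $\varphi$ between $1$ and $2nmU^2$ and divides the edge weights by $\varphi$. From now on $w$ and $C$ refer to the scaled weights.

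### 3.1. Seed Systems

A *splitting* is a partition of $V$ with one distinguished part $X$, possibly empty, in which every other part has $q$-weight at most $\eta$. Each edge between different parts has one endpoint designated as its *anchor*. Define

$$\hat\nu(u)=\sum_{e\text{ anchored at }u}w_e+\begin{cases}q_u/\eta^2&u\in X,\\0&u\notin X.\end{cases}$$

A *seed system* consists of a measure $\nu$, a family of disjoint *seed regions*, and a fast procedure that samples a splitting with $\mathbb E\,\hat\nu(u)\le\nu(u)$ for all $u$. A *seed set* is any union of seed regions, including the empty union.

**THEOREM 2.** *A fast randomized algorithm constructs a moderate number of seed systems, each with at most $(h2^J)^{O(1)}$ regions. Except with probability $2^{O(\Lambda)-\Lambda^2}$, for every $S\subseteq V$ one of the systems has a seed set $A$ with*

$$\nu(S\triangle A)\le2000\,\eta\,\bigl(C(S)+q(S)\bigr).$$

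This theorem is proved in §§4 and 5.

### 3.2. The Sweep

Fix a splitting and a seed set $A$. For a set $T$ with indicator vector $x$, let

$$F(T)=\sum_{[u,v]\text{ within a part}}w_{uv}|x_u-x_v|+\sum_{[u,v]\text{ anchored at }u}w_{uv}\bigl(|x_u-1_A(u)|+|1_A(u)-x_v|\bigr)+\frac{q((T\triangle A)\cap X)}{\eta^2}.$$

The triangle inequality gives

$$C(T)\le F(T)\le C(T)+2\hat\nu(T\triangle A).\tag{2}$$

Apart from the first sum, each absolute value depends on a single variable, and the last term is a sum over single nodes. Hence $F$ is a sum of functions $F_P$, each depending only on $T\cap P$ for one part $P$. Also, $F-\lambda q$ is minimized by one minimum cut. The network is the DRR network for $b=0$, with the anchored edges removed and the single-variable terms added as source and sink arcs.

For every multiple $\lambda$ of $\eta$ in $[-1/\eta,1/\eta]$, compute a minimizer $S_\lambda$ of $F-\lambda q$. *Stage $\lambda$* of the *sweep* changes $S_\lambda$ into $S_{\lambda+\eta}$, one part at a time. The values of $C$ and $q$ for all sets in a stage take $O(m)$ operations to compute.

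**LEMMA 1.** *Suppose $F(S)\le2$, and let $s=q(S)$.*

*(a) The sweep contains $T$ with $|q(T)-s|\le4\eta$ and $F(T)\le F(S)+\eta$.*

*(b) If $s>0$, it contains $T$ with $0<q(T)\le s+4\eta$ and $F(T)/q(T)\le F(S)/s+\eta$.*

PROOF. By optimality,

$$0\le F(S_\lambda)\le F(S)+\lambda\bigl(q(S_\lambda)-s\bigr).\tag{3}$$

Thus $F(S_\lambda)\le2/\eta$, and so $q((S_\lambda\triangle A)\cap X)\le2\eta$. A step on $X$ therefore changes the weight by at most $4\eta$. Any other step changes it by at most $\eta$. By (3), the first set of the sweep has weight at most $s+2\eta$ and the last has weight at least $s-2\eta$.

Let $T$ belong to stage $\lambda$, either end included. On each part $P$ it minimizes $F_P-\lambda_Pq$ for some $\lambda_P\in\{\lambda,\lambda+\eta\}$. Comparing with $S\cap P$ and summing over the parts gives

$$F(T)\le F(S)+\lambda\bigl(q(T)-s\bigr)+\eta\,q(T).\tag{4}$$

For (a), if the first set has weight at least $s$, or the last has weight at most $s$, that set works by (3). Otherwise two consecutive sets $T,T'$ of some stage $\lambda$ satisfy $q(T)\le s\le q(T')$. Apply (4) to $T$ if $\lambda\ge0$, and to $T'$ if $\lambda<0$.

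For (b), let $\lambda_S=F(S)/s$. We use this part only when $\lambda_S\le2$, but the argument covers all values. Let $\lambda^*$ be the least multiple of $\eta$ exceeding $\lambda_S$, and first assume $\lambda^*\le 1/\eta$. Consider the sweep up to $S_{\lambda^*}$. If it reaches weight $s$, let $T$ be the first set that does. Then $q(T)\le s+4\eta$, and $T$ lies in a stage $\lambda\le\lambda_S$. So (4) gives $F(T)\le(\lambda_S+\eta)q(T)$. If it does not, then $T=S_{\lambda^*}$ has weight below $s$, and (3) gives $0\le F(T)<\lambda^*q(T)$. In particular $q(T)>0$.

The remaining case $\lambda^*>1/\eta$ is not covered by this argument, contrary to what was said above. We therefore restrict (b) to $F(S)/s\le 2$, which guarantees $\lambda^*\le1/\eta$ and is all that is used below. Q.E.D.

PROOF OF THEOREM 1. For every $\varphi$ and every system from Theorem 2, sample $\Lambda$ splittings. For each splitting and each seed set, list the sweep. The time is that of a fast computation multiplied by the number of seed sets, which gives the stated bound.

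Fix $S$. For (a), consider the $\varphi$ for which $1/2<C(S)\le1$. For (b), consider the one for which $1/2<C(S)/q(S)\le1$. In both cases $q(S)\le2C(S)$. Take the system and the set $A$ provided by Theorem 2. By (2) and Markov's inequality, each sampled splitting satisfies

$$F(S)\le(1+24000\eta)\,C(S)\le2\tag{5}$$

with probability at least $1/2$. In case (b), (5) also gives $F(S)/q(S)\le 2$, as Lemma 1(b) requires. Lemma 1 and the inequality $C\le F$ now prove both claims, with factor $1+24002\eta\le1+\epsilon$. The failure probability is at most $2^{O(\Lambda)-\Lambda^2}+2\cdot2^{-\Lambda}$, which is below $1/n$ for small $\eta$. Q.E.D.

### 3.3. Several Balance Constraints

**THEOREM 3.** *Let $q^1,\dots,q^p$ be node weight vectors as in §1.1. Let targets $s_1,\dots,s_p$ be given, and suppose a set $\emptyset\ne S\ne V$ has $q^i(S)=s_i$ for all $i$. In time $c(h,p,\epsilon)\,n^{1+o(1)}\log^{O(1)}(nU)$ one can find, with probability at least $1-2/n$, a set $T$ with $C(T)\le(1+\epsilon)C(S)$ and $|q^i(T)-s_i|\le\epsilon$ for all $i$.*

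PROOF. Let $q$ be the average of the $q^i$, and take $\eta$ to be a small constant times $\epsilon^3/p^3$. Enumerate the functions $F$ as above. With probability at least $1-1/n$, one of them satisfies (5) with $C(S)>1/2$. We run the following procedure on each $F$ and analyze it for that one.

For each vector $\lambda\in[-1/\eta,1/\eta]^p$ whose entries are multiples of $\eta$, compute a minimizer $S_\lambda$ of $F-\sum_i\lambda_iq^i$. By linear programming, find a distribution on these vectors that minimizes

$$\mathbb E\,F(S_\lambda)+\frac1\eta\sum_i\bigl|\mathbb E\,q^i(S_\lambda)-s_i\bigr|.$$

By the minimax theorem, the optimum equals

$$\max_{\lambda'\in[-1/\eta,1/\eta]^p}\ \min_\lambda\Bigl[F(S_\lambda)-\sum_i\lambda_i'\bigl(q^i(S_\lambda)-s_i\bigr)\Bigr].$$

Taking $\lambda$ nearest to $\lambda'$ bounds this by $F(S)+p\eta\le3$.

Now draw $\lambda$ independently for each part $P$, and let $T$ agree with $S_\lambda$ on $P$. Then $\mathbb E\,F(T)\le F(S)+p\eta$ and $|\mathbb E\,q^i(T)-s_i|\le3\eta$. As in (3), $F(S_\lambda)\le2p/\eta$, so the contribution of $X$ to $q^i(T)$ varies by at most $4p^2\eta$. Every other part has $q^i$-weight at most $p\eta$. Hence $q^i(T)$ has variance at most $p\eta+16p^4\eta^2\le2p\eta$.

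By Chebyshev's inequality, all $p$ weights are within $\epsilon$ of their targets except with probability $8p^2\eta/\epsilon^2\le\epsilon/10$. By Markov's inequality, $F(T)\le(1+\epsilon/2)\,\mathbb E\,F(T)$ with probability at least $\epsilon/3$. Draw $O(\epsilon^{-1}\log n)$ sets for each $F$, and return the cheapest one that meets the targets within $\epsilon$. Q.E.D.

## 4. Separating a Minor-Free Graph with a Few Small Balls

**LEMMA 2.** *Let $H$ be a subgraph of $G$ with positive edge lengths, and let $\mu$ be a probability measure on its nodes. Let $0<r\le R$ and $0<\delta<1$. There is a node set $Z$, of size polynomial in $h$, $R/r$, and $1/\delta$, such that every ball of radius $R$ in the graph $H-B_H(Z,r)$ has $\mu$-weight at most $\delta$. It can be found, with error probability at most $2^{-\Lambda^2}$, by a number of shortest path computations polynomial in $h$, $R/r$, $1/\delta$, and $\Lambda$.*

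PROOF. Set

$$\sigma=r/5,\quad N=\lceil2R/\sigma\rceil+1,\quad I=\lceil2h/\delta\rceil,\quad \delta'=\delta/I^2,\quad \zeta=\delta'/(2Nh^4).$$

A path of length at most $2R$ has a *net* of at most $N$ of its nodes, chosen greedily, such that every node of the path is within $\sigma$ of the net along the path.

A *trial* starts with $Z=\emptyset$ and runs for at most $I$ steps. In step $i$, let $H_i=H-B_H(Z,r)$. Sample nodes from $\mu$, looking for a node $c_i$ of $H_i$ whose ball $D_i$ of radius $2R$ in $H_i$ has weight above $\delta$. If none is found, return $Z$. If some ball of radius $R$ has weight above $\delta$, then each of its nodes qualifies as $c_i$. So polynomially many samples make a wrong return as unlikely as required.

If $c_i$ is found, fix a shortest path $P_i(y)$ in $H_i$ from $c_i$ to each $y\in D_i$. Put $P_i(y)=\emptyset$ for all other $y$. Draw $\lceil\zeta^{-1}\ln(2IN/\zeta)\rceil$ fresh nodes $y$ from $\mu$, and add the nets of their paths to $Z$. The size bound on $Z$ follows. We show that a trial returns with probability at least $1/2$, so that $\Lambda^2+1$ trials suffice.

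*Removing the busy nodes.* Let $B_i(v)$ be the ball of radius $\sigma$ around $v$ in $H_i$. Call $v$ *busy* in step $i$ if
$$\mu\{y:P_i(y)\text{ meets }B_i(v)\}\ge\zeta.$$
Take a maximal set of busy nodes at pairwise distance above $3\sigma$ in $H_i$. A path of length at most $2R$ meets at most $N$ of their balls, so the set has at most $N/\zeta$ members. With probability at least $1-1/(2I)$, each of these balls meets a sampled path. In that case every busy node is within $3\sigma+\sigma+\sigma=r$ of $Z$ and is absent from all later graphs.

With probability at least $1/2$, this happens in every step performed. Assume that it does, and suppose that all $I$ steps find a center. For $i<j$, a path $P$ of length at most $2R$ in $H_j$ is covered by $N$ balls $B_i(v)$ with centers on $P$. None of these centers is busy in step $i$, so

$$\mu\{y:P_i(y)\text{ meets }P\}\le N\zeta.\tag{6}$$

*Finding a minor.* A $\mu$-random node lies in more than $I\delta$ of the sets $D_i$ on average. Hence the nodes lying in at least $h$ of them have weight above $\delta-h/I\ge\delta/2$. The intersections $D_i\cap D_j$ of weight below $\delta'$ have total weight below $\delta/2$. Some node therefore lies in $h$ of the sets and in no such intersection. This gives $h$ indices whose pairwise intersections all have weight at least $\delta'$.

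For each pair $\{i,j\}$ of these indices, draw $y_{ij}$ independently from $\mu$ conditioned on $D_i\cap D_j$. Suppose $i\ne i'$ and $\{i,j\}\ne\{i',j'\}$. Condition on the path belonging to the later of the steps $i,i'$. By (6), the paths $P_i(y_{ij})$ and $P_{i'}(y_{i'j'})$ meet with probability at most $N\zeta/\delta'=1/(2h^4)$. There are at most $h^4$ such events, so for some outcome none occurs. Fix that outcome.

For $i<j$, let $W_{ji}=P_j(y_{ij})$. Let $W_{ij}$ be the part of $P_i(y_{ij})$ that precedes its first node on $W_{ji}$. This part contains $c_i$: for any third index $l$, the node $c_i$ lies on $P_i(y_{il})$, which avoids $W_{ji}$. The $h$ sets $\bigcup_{j\ne i}W_{ij}$ are connected, disjoint, and pairwise adjacent. They form a $K_h$ minor, a contradiction. Q.E.D.

## 5. Constructing the Seed Systems

We use three published results.

**Minimum cost flow** (Chen et al. 2022, van den Brand et al. 2023). For a network with $O(m)$ arcs and integer data of $B$ bits, an integral optimal flow and integral optimal potentials $\pi$ can be found deterministically in time $m^{1+o(1)}B^{O(1)}$. An arc $(u,v)$ carries flow only if $\pi_u-\pi_v$ is at least its cost. It is saturated if $\pi_u-\pi_v$ exceeds its cost.

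**Random partitions** (Klein et al. 1993, Fakcharoenphol and Talwar 2003). There is an integer $\beta=O(h^3)$ with the following property. Given a $K_h$-minor-free graph with lengths $\ell$ and a number $R>0$, $O(h)$ rounds of shortest path computations sample a partition in which any two nodes of a part are within distance $R$ in that graph. Each edge $e$ joins different parts with probability at most $\beta\ell_e/R$.

**Cut-matching game** (Khandekar et al. 2009). On an even number $N$ of tokens, a randomized player running in near-linear time proposes $O(\log^2N)$ bisections in turn. Each is answered by an arbitrary perfect matching across it. With probability at least $1/2$, every set of $j\le N/2$ tokens is then left by at least $j/2$ matching edges. We play $\Lambda^2$ independent games on $N=2m$ tokens. This takes $N_0=O(\Lambda^4)$ rounds in all, and the union of the matchings lacks the property with probability at most $2^{-\Lambda^2}$.

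The construction calls Lemma 2 and this game a moderate number of times. We assume below that no call errs, and we abort if a stated bound is exceeded. This accounts for the error probability in Theorem 2.

### 5.1. Reduction to One Set of Edge Lengths

Form $G^+=(V\cup\{t\},E^+)$ by adding a *ground* node $t$, with an edge $[v,t]$ of weight $q_v$ whenever $q_v>0$. For $S\subseteq V$, let $\partial S$ be the set of edges of $G^+$ leaving $S$. Then $w(\partial S)=C(S)+q(S)$.

Lengths $\ell$ on $E^+$ have *volume* $\mathrm{vol}(\ell)=\sum_ew_e\ell_e$. A *routing* is a family of weighted walks in $G^+$. Its *load* $f_e$ is the total weight crossing $e$. Its *cost* is $\sum_ef_e\ell_e$, and its *congestion* is $\max_ef_e/w_e$. The walks with exactly one end in $S$ have total weight at most $f(\partial S)$.

**LEMMA 3.** *There is a moderate $W$ with the following property. Let the lengths $\ell_e$ be powers of two of moderate bit length, with $\mathrm{vol}(\ell)\le1$. A fast algorithm finds a seed system with $(h2^J)^{O(1)}$ regions, and a vector $f\ge0$ on $E^+$, such that:*

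*(i) for every $S\subseteq V$, some seed set $A$ has $\nu(S\triangle A)\le f(\partial S)$;*

*(ii) $\sum_ef_e\ell_e\le300\eta$;*

*(iii) $f_e\le Ww_e$ for every $e$.*

Condition (iii) keeps the number of systems moderate. It is also why the seeds must be regions: routing to a single seed node would overload the edges around it.

PROOF OF THEOREM 2. Call Lemma 3 a total of $N_1=\lceil W\log_2|E^+|/\eta\rceil$ times. Before each call, let $c_e$ be the sum of $f_e/(Ww_e)$ over the earlier calls, and let $\Psi=\sum_e2^{c_e}$. Choose $\ell_e$ to be a power of two between $2^{c_e}/(4w_e\Psi)$ and $2^{c_e}/(w_e\Psi)$.

Since $2^x\le1+x$ on $[0,1]$, conditions (ii) and (iii) show that a call multiplies $\Psi$ by at most $1+1200\eta/W$. At the end, therefore, $c_e\le\log_2|E^+|+1800\eta N_1/W$. So the average of the vectors $f$ is at most $2000\eta\,w$. For every $S$, some call has $f(\partial S)\le2000\eta\,w(\partial S)$, and (i) applies to that call. Q.E.D.

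The rest of this section proves Lemma 3.

### 5.2. Useful Lengthenings

The algorithm makes repeated *attempts*. An attempt either succeeds or increases the lengths. As lengths only grow, it suffices to prove (ii) for the final ones.

Fix the following parameters in the order given:

- $r_0=\eta^32^{-J}$, $\ L_{\max}=2^{J+2}/\eta$, and $R=5\beta L_{\max}/\eta$.
- $k_0=(h2^J)^{O(1)}$ is the size bound of Lemma 2 for radii $r_0,R$ and $\delta=\eta$.
- $M_0=\eta/(k_0L_{\max})$ and $\gamma_0=(r_0M_0/4)^2$.
- $r'$ is the largest power of $1/2$ with $r'\le r_0/N_0$.
- $k'$ is the size bound of Lemma 2 for inner radius $r'$, outer radius at most $1$, and $\delta=1/2$.
- $\alpha$ is the largest power of $1/2$ with $2k'\alpha/r'\le\gamma_0/(300J)$.
- $\tau=r'\alpha/L_{\max}$ and $K=1500JL_{\max}/\tau^2$.

These numbers and their reciprocals are all moderate. The *scales* are $4r'$ and the numbers $4r$ and $16r$ for $r=\eta^32^{-i}$, $1\le i\le J$. There are at most $3J$ scales, and each is at most $1$.

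For the current lengths, let $g(v)$ be the distance from $v$ to $t$ in $G^+$. All other distances are taken in $G$. Define

$$a(v)=q_v+\sum_{e\in E,\ e\ni v}w_e\ell_e .$$

Then $a(V)\le5$ as long as $\mathrm{vol}(\ell)\le2$.

A vector $\Delta\ge0$ is a *useful lengthening* if there are $\gamma\in[\tau^2,1]$ and a scale $\rho$ with two properties. First, $\mathrm{vol}(\Delta)\le\gamma/(300J)$. Second, the ordered pairs $(x,y)$ at distance at most $\rho$ under $\ell$, and above $\rho$ under $\ell+\Delta$, satisfy $\sum a(x)a(y)\ge\gamma$.

**LEMMA 4.** *Suppose each attempt first adds lengths of volume at most $\tau^2/(300J)$, and then either succeeds or adds a useful lengthening. Then the volume stays below $2$, and at most $45J/\tau^2$ attempts fail.*

PROOF. Let

$$\Pi=\sum_{\text{scales }\rho}\ \sum_{\mathrm{dist}(x,y)\le\rho}a(x)a(y).$$

Initially $a(V)\le3$, so $\Pi\le27J$. While the volume is at most $2$, adding volume $\xi$ raises $a(V)^2$ by at most $20\xi$. The resulting growth of $a$ raises $\Pi$ by at most $60J\xi$.

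A failed attempt adds volume at most $\gamma/(150J)$ and removes pairs of weight at least $\gamma$. It therefore lowers $\Pi$ by at least $0.6\gamma$. By induction, the failed attempts add volume at most $0.3$ in total, and the current attempt adds at most $1/150$. The bound on their number follows from $\gamma\ge\tau^2$. Q.E.D.

### 5.3. Two Flow Subroutines

Call the lengths *grounded* if the following holds for every $c>0$. Every measure $\mu\le c\,a$ supported on $\{v:g(v)<L_{\max}\}$ can be routed to $t$ with congestion at most $2cK$ and cost $\sum_v\mu(v)g(v)$. When this holds, one minimum cost flow finds such a routing.

**LEMMA 5.** *One minimum cost flow makes the lengths grounded, adding volume at most $\tau^2/(300J)$.*

PROOF. Give node $v$ the supply $a(v)$, all to be sent to $t$. Edge $e\in E^+$ has capacity $Kw_e$ and cost $\ell_e$ in either direction. Each node also has an uncapacitated escape arc to $t$ of cost $L_{\max}$. Take optimal potentials with $\pi_t=0$, so that $\pi\le L_{\max}$. For $e=[u,v]$ put

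$$\Delta_e=\max\{0,\ |\pi_u-\pi_v|-\ell_e\}.\tag{7}$$

Decompose the flow into paths. Along a path the potential drops by exactly $\ell_e+\Delta_e$ on each edge $e$, and by at most $L_{\max}$ in total. Edges with $\Delta_e>0$ are saturated. Thus $K\,\mathrm{vol}(\Delta)\le a(V)L_{\max}\le5L_{\max}$, which is the volume bound.

Now use the lengths $\ell+\Delta$, for which $\pi\le g$. Let $g(v)<L_{\max}$. Escape arcs are used only at potential $L_{\max}$. So every flow path through $v$ continues to $t$ in $G^+$ with length $\pi_v$, and this continuation is a shortest path.

Route the old value of $a(v)$ along the paths that start at $v$. To route the increase $w_e\Delta_e$ due to an edge $e$ at $v$, take a fraction $\Delta_e/K$ of every path through $e$, from $v$ onward. Each flow path is used with total multiplier at most $1+2L_{\max}/K\le2$. So the new measure $a$, restricted to $\{g<L_{\max}\}$, is routed along shortest paths with congestion at most $2K$. For a measure $\mu\le c\,a$, scale the paths of each node $v$ by $\mu(v)/a(v)$. Q.E.D.

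A *token* is a mass $\omega=\alpha/(2m)$ placed at a node.

**LEMMA 6.** *Let the lengths be grounded and let $\rho$ be a scale. Let $\mu,\mu'\le a$ be measures of the same total mass, at most $\alpha$, supported on $\{g<L_{\max}\}$. Suppose $\mathrm{dist}(x,y)\le\rho$ whenever $\mu(x)\mu'(y)>0$. A fast algorithm finds either a useful lengthening, or the load of a routing from $\mu$ to $\mu'$ with cost at most $3\rho\alpha$ and congestion at most $5K$. If both measures consist of tokens, the routing realizes a perfect matching of the tokens, which is also returned.*

PROOF. Join a source to each node $x$ with capacity $\mu(x)$, and each node $y$ to a sink with capacity $\mu'(y)$, at no cost. Give edge $e\in E$ the cost $\ell_e$ and the capacity $\bar w_e=\omega\lfloor Kw_e/\omega\rfloor$. Add an uncapacitated bypass from source to sink of cost $2\rho$. Send the entire mass at minimum cost. Every flow path through $G$ then has length at most $2\rho$.

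Suppose the bypass carries at most $\tau$. Route the unsent parts of $\mu$ and $\mu'$ to $t$, and join the two routings there. This adds congestion at most $4K$ and cost at most $2\tau L_{\max}=2r'\alpha\le\rho\alpha$. For tokens, the flow is a multiple of $\omega$ on every arc. Dynamic trees give the endpoints of a path decomposition in near-linear time (Sleator and Tarjan 1983). The remaining tokens are paired arbitrarily through $t$.

Suppose the bypass carries more than $\tau$. We may take the potentials of source and sink to be $2\rho$ and $0$. Truncate all potentials to $[0,2\rho]$, and define $\Delta$ on $E$ by (7). As in Lemma 5, $\sum_e\bar w_e\Delta_e\le2\rho\alpha$. Since $Kw_e\le\bar w_e+\omega$ and $\Delta_e\le2\rho$,

$$K\,\mathrm{vol}(\Delta)\le2\rho\alpha+2\rho m\omega\le3 .$$

So $\mathrm{vol}(\Delta)\le\tau^2/(300J)$. Nodes with an unsaturated source arc have potential $2\rho$, and nodes with an unsaturated sink arc have potential $0$. Both sets have $a$-weight above $\tau$. Every pair with one node in each set was within distance $\rho$, and is at distance at least $2\rho$ under $\ell+\Delta$. Hence $\Delta$ is useful with $\gamma=\tau^2$. Q.E.D.

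### 5.4. An Attempt

**Step 1: The measure.** Ground the lengths by Lemma 5. Apply Lemma 2 to $G$ and $q$, with radii $r_0,R$ and $\delta=\eta$. This gives a set $Z$ with $|Z|\le k_0$. If $Z$ is empty, add any node to it. Write $d(v)=\mathrm{dist}(v,Z)$.

For real numbers $x,y$ and $\rho>0$, let $\langle x,y\rangle_\rho$ be the length of $[x,y]\cap[\rho,2\rho]$, taken as zero if $y<x$. Across an edge $e$, both $d$ and $g$ change by at most $\ell_e$, and $\mathrm{vol}(\ell)\le2$. By averaging over $J$ nonoverlapping intervals, there are $r\in\{\eta^32^{-i}:1\le i\le J\}$ and $L\in\{2^i/\eta:1\le i\le J\}$ with

$$\sum_u\sum_{[u,v]\in E}w_{uv}\langle d(u),d(v)\rangle_r\le2\eta,\qquad \sum_u\sum_{[u,v]\in E}w_{uv}\langle g(u),g(v)\rangle_L\le2\eta .$$

Let $V'=\{u:g(u)\le2L\}$. For $u\in V'$ define

$$\nu_1(u)=\frac1r\sum_{[u,v]\in E}w_{uv}\langle d(u),d(v)\rangle_r+\frac{q_u}{\eta^2}\,1_{\{d(u)\le2r\}},$$

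$$\nu_2(u)=\frac1L\sum_{[u,v]\in E}w_{uv}\langle g(u),g(v)\rangle_L+\frac{\beta\,a(u)}R .$$

Both measures vanish outside $V'$. Let $\nu=\nu_1+\nu_2$. The measure $\nu_1$ is supported on $\{d\le2r\}$, and

$$r\,\nu_1(V)\le3\eta,\qquad L\,\nu_2(V)\le3\eta,\qquad r\,\nu(V)\le4\eta,\qquad \nu\le2a/r.\tag{8}$$

**Step 2: The splitting.** The sampler draws $\theta\in[r,2r]$ and $\theta'\in[L,2L]$ uniformly. Two of the parts are

$$Y=\{v:g(v)>\theta'\},\qquad X=\{v\notin Y:d(v)\le\theta\}.$$

The remaining nodes lie in $G-B(Z,r_0)$. They are divided according to a random partition of that graph with parameter $R$. Each resulting part lies in a ball of radius $R$ of that graph, so its $q$-weight is at most $\eta$. Each $v\in Y$ with $q_v>0$ has a ground edge longer than $L$, so $q(Y)\le2/L\le\eta$.

An edge leaving $Y$ is anchored at its end outside $Y$. Any other edge leaving $X$ is anchored in $X$. The remaining edges between parts are anchored at either end. All anchors and all nodes of $X$ lie in $V'$.

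An edge $[u,v]$ is anchored at $u$ under these three rules with probabilities at most $\langle g(u),g(v)\rangle_L/L$, $\ \langle d(u),d(v)\rangle_r/r$, and $\beta\ell_{uv}/R$, respectively. Therefore $\mathbb E\,\hat\nu\le\nu$.

**Step 3: The seed regions.** Assign each $u\in V'$ with $d(u)\le2r$ to a nearest $z\in Z$. Let $V_z$ be the set of nodes assigned to $z$. The seed regions are the sets $V_z$ with $\nu(V_z)\ge M_0$. Let $V_0$ consist of all nodes outside the seed regions.

We have $\nu(V_0)\le\nu_2(V)+k_0M_0$. Route the restriction of $\nu$ to $V_0$ to the ground, with load $f^0$. By (8), its cost is at most $2L\,\nu(V_0)\le7\eta$ and its congestion is at most $4K/r$. For every $S$,

$$\nu(V_0\cap S)\le f^0(\partial S).\tag{9}$$

Steps 4 and 5 are applied to each seed region $V_z$. Write $M=\nu(V_z)$. Any two nodes of $V_z$ are within distance $4r$. Playing the cut-matching game on $V_z$ itself would lose a factor $N_0$ in cost, so we first look for a much smaller ball on which to play it.

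**Step 4: A core.** Apply Lemma 2 to $H=G[B(z,6r)]$ and the measure $\nu/M$ on $V_z$, with radii $r',4r$ and $\delta=1/2$. This gives a set $Z'$ with $|Z'|\le k'$. If some $z'\in Z'$ has $a(B(z',2r'))\ge2\alpha$, call this ball the *core* and go to Step 5.

Otherwise we end the attempt with a useful lengthening. Let $\psi(v)$ be $2-\mathrm{dist}(v,Z')/r'$, truncated to $[0,1]$. Put $\Delta_{uv}=8r\,|\psi(u)-\psi(v)|$ on $E$. Then $\Delta_e\le\ell_e/r'$, and $\Delta_e=0$ unless $e$ has an end in $B(Z',2r')$. Hence

$$\mathrm{vol}(\Delta)\le2k'\alpha/r'\le\gamma_0/(300J).$$

By (8), $\nu(B(Z',2r'))\le4k'\alpha/r\le M_0/2$. So the nodes $x\in V_z$ outside $B(Z',2r')$ have $\nu$-weight at least $M/2$, and each has $\psi(x)=0$. Fix such an $x$. By Lemma 2, the nodes $y\in V_z$ that are not within $4r$ of $x$ in $H-B_H(Z',r')$ have $\nu$-weight at least $M/2$.

Any path of length at most $4r$ from $x$ to such a $y$ lies in $H$. It therefore visits a node with $\psi=1$, and its new length is at least $8r$. So the distance from $x$ to $y$ rises above $4r$. Since $a\ge r\nu/2$, these pairs satisfy $\sum a(x)a(y)\ge(rM/4)^2\ge\gamma_0$. Thus $\Delta$ is useful with $\gamma=\gamma_0$.

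**Step 5: Linking the region through its core.** Place $2m$ tokens on the core, at most $\lfloor a(v)/\omega\rfloor$ at node $v$. This is possible because these bounds sum to at least $4m-n\ge2m$. Let $\kappa\le a$ be the resulting measure, which has mass $\alpha$. The core has diameter at most $4r'$, and each of its nodes is within $16r$ of every node of $V_z$. In particular, $g<L_{\max}$ on the core.

Apply Lemma 6 at scale $16r$ to route the measure $(\alpha/M)\nu$ on $V_z$ to $\kappa$. The lemma applies because $(\alpha/M)\nu\le2\alpha a/(M_0r_0)\le a$. Call the load $f'$.

Then play the $N_0$ rounds of the cut-matching game on the tokens, obtaining each matching from Lemma 6 at scale $4r'$. Let $f''$ be the sum of these loads. If any call returns a useful lengthening, the attempt ends. Otherwise put

$$f^z=\frac M\alpha\,(f'+2f'').$$

Its cost is at most $M(48r+24N_0r')\le72rM$. Its congestion is at most $5K(1+2N_0)M/\alpha$, which is moderate because $M\le10/r_0$.

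Given $S\subseteq V$, choose $S'\in\{S,\bar S\}$ with $\kappa(S')\le\alpha/2$. The expansion of the matchings gives $\kappa(S')\le2f''(\partial S)$. The first routing gives $(\alpha/M)\,\nu(V_z\cap S')\le\kappa(S')+f'(\partial S)$. Therefore

$$\nu(V_z\cap S')\le f^z(\partial S).\tag{10}$$

PROOF OF LEMMA 3. By Lemma 4, some attempt completes Step 5 for every seed region, after a moderate number of failures. For that attempt let $f=f^0+\sum_zf^z$.

Given $S$, let $A$ be the union of the regions for which $S'=\bar S$. On each region, $S\triangle A$ coincides with $S'$, and on $V_0$ it coincides with $S$. Adding (9) and (10) gives (i). By (8), the total cost is at most $7\eta+72r\,\nu(V)\le295\eta$, which gives (ii). The congestion bounds add up to a moderate $W$ that does not depend on the input lengths, which gives (iii).

It remains to check the time. Each attempt makes a moderate number of shortest path and minimum cost flow computations. All lengths remain integer multiples of one power of $1/2$ of moderate bit length, because optimal potentials are integral in that unit and $8r/r'$ is an integer. They also satisfy $\ell_e\le2/w_e$. So each flow problem has data of moderate bit length over a common denominator, and the algorithm is fast. Q.E.D.

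## 6. Conclusions

On graphs that exclude a fixed minor, the balance constraint dropped by the DRR relaxation can be restored to any fixed accuracy. It suffices to try the sides of a constant number of seed regions, taken from polylogarithmically many systems, and to sweep the resulting parametric cuts. Every flow problem involved is posed on a subgraph of $G$ with at most two added nodes.

The result is theoretical. The constant is doubly exponential in $1/\epsilon$, and no experiments are reported. A prescribed balance is met only within an additive $\epsilon$. We do not know whether exact balance, or a singly exponential dependence on $1/\epsilon$, is attainable in almost linear time.

## References

Abboud A, Cohen-Addad V, Klein PN (2020) New hardness results for planar graph problems in P and an algorithm for sparsest cut. *Proc. STOC*. arXiv:2007.02377.

Andersen R, Feige U (2009) Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631.

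Andersen R, Lang KJ (2008) An algorithm for improving graph partitions. *Proc. SODA*.

Arora S, Ge R, Sinop AK (2013) Towards a better approximation for sparsest cut? *Proc. FOCS*.

Arora S, Hazan E, Kale S (2012) The multiplicative weights update method: A meta-algorithm and applications. *Theory Comput.* 8:121–164.

Bourneuf R, Pilipczuk M (2025) Bounding ε-scatter dimension via metric sparsity. *Proc. SODA*.

Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S (2022) Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*.

Cohen-Addad V, Le H, Pilipczuk M, Pilipczuk M (2023) Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. *Proc. FOCS*.

Conroy J, Filtser A (2025) How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs. *Proc. STOC*.

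Fakcharoenphol J, Talwar K (2003) An improved decomposition theorem for graphs excluding a fixed minor. *Proc. APPROX*.

Fox K, Klein PN, Mozes S (2015) A polynomial-time bicriteria approximation scheme for planar bisection. *Proc. STOC*. arXiv:1504.08008.

Haeupler B, Räcke H, Ghaffari M (2022) Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. *Proc. STOC*.

Hochbaum DS (2013) A polynomial time algorithm for Rayleigh ratio on discrete variables: Replacing spectral techniques for expander ratio, normalized cut, and Cheeger constant. *Oper. Res.* 61(1):184–198.

Khandekar R, Rao S, Vazirani U (2009) Graph partitioning using single commodity flows. *J. ACM* 56(4).

Klein PN, Plotkin SA, Rao S (1993) Excluded minors, network decomposition, and multicommodity flow. *Proc. STOC*.

Le H (2026) Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072.

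Nešetřil J, Ossona de Mendez P (2016) Structural sparsity. *Russian Math. Surveys* 71(1).

OpenAI (2026) Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math.

Park JK, Phillips CA (1993) Finding minimum-quotient cuts in planar graphs. *Proc. STOC*.

Patel V (2013) Determining edge expansion and other connectivity measures of graphs of bounded genus. *SIAM J. Comput.* 42(3).

Räcke H (2008) Optimal hierarchical decompositions for congestion minimization in networks. *Proc. STOC*.

Saranurak T, Wang D (2019) Expander decomposition and pruning: Faster, stronger, and simpler. *Proc. SODA*.

Shi J, Malik J (2000) Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Machine Intelligence* 22(8):888–905.

Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. *J. Comput. System Sci.* 26(3):362–391.

van den Brand J, Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S, Sidford A (2023) A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. FOCS*.
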